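\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hf}{\widehat{f}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\title[One prior for all observation times]
{One prior for all observation times: a sharp complete class theorem for nonhomogeneous Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Complete class theorems match a given estimator by a Bayes rule whose prior changes with the observation time.
We show that one prior suffices for nonhomogeneous Poisson processes under the Kullback--Leibler loss.
On any totally bounded class of intensity shapes with an integrable envelope, every estimator is matched by the posterior mean under a single admissible, time scale invariant prior.
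The comparison holds at each intensity and each large observation time $\tau$, with leading constant one.
The remainder is of order $\log\tau\,(V_\tau/\tau)^{1/2}$, where $V_\tau$ measures the normalized squared error of any pilot estimator and can always be taken bounded.
This order cannot be improved by any prior.
As a consequence, one posterior mean attains the exact asymptotic minimax risk simultaneously on any countable family of such classes that have nonparametric polynomial rates and common positive lower and upper bounds.
\end{abstract}
\maketitle

\section{Bayes procedures and the observation time}

This section recalls what decision theory says about a fixed observation time and about cumulative risk.
Let $U\subset\mathbb{R}^d$ be a region and let $\nu$ be a probability measure on $U$ with a positive Lebesgue density.
Intensities, densities and integrals over $U$ are taken with respect to $\nu$.
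We observe a Poisson process with intensity $s\lambda$, where the observation time $s$ is known and $0<\int\lambda<\infty$.
The Kullback--Leibler loss is
\[
D(\lambda,\lambda')=\int\varphi(\lambda,\lambda'),\qquad \varphi(a,b)=a\log(a/b)-a+b .
\]
An estimator is a family $\hl=(\hl_s)_{s>0}$ containing one rule for each time.
Its risk at time $s$ is $R_s(\lambda,\hl)$.
For the posterior mean under a prior $\pi$ we write $R_s(\lambda,\pi)$.

For fixed $s$, the theory of Wald (1950) leads one to consider only Bayes rules and their limits.
Brown, George and Xu (2008) and Komaki (2011) give results of this kind for predictive densities.
The prior that matches a given rule depends on $s$.
The priors in the general existence result of Ritov et al.\ (2014) likewise depend on the sample size.
Such a sequence of Bayes rules need not arise from the updating of any one prior.

Komaki (2020) asks that an objective prior respect changes of the time unit, and studies priors under which the mass and the shape of the intensity are independent.
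Write $\lambda=wf$ with $w=\int\lambda$. We use the priors
\begin{equation}\label{prior}
\pi(\dd w\,\dd f)=\dd w\;\Pi(\dd f),
\end{equation}
where $\Pi$ is a probability measure on densities.
For a density $p$, let $c(n)$ be the Kullback--Leibler divergence from $p^{\otimes n}$ to $\int f^{\otimes n}\,\Pi(\dd f)$.

\begin{theorem}[Komaki, 2020, Theorems 3 and 5]\label{komaki}
Let $\pi$ have the form \eqref{prior}.
\begin{enumerate}
\item If $\lambda=wp$ and $c(n)=O(n)$, the Kullback--Leibler risk of the Bayesian predictive density for a further period of length $t$ is $\int_s^{s+t}R_\sigma(\lambda,\pi)\,\dd\sigma$.
\item If $\Pi$ is a Dirichlet process kernel mixture, the Bayes estimator and the Bayesian predictive density are admissible.
\end{enumerate}
\end{theorem}

Admissibility leaves open how much is lost by committing to one prior.
For cumulative risk there is a general answer.

\begin{theorem}[Ryabko, 2019]
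For any set of laws of finite-valued sequences and any predictor, there is a prior on the set whose cumulative Kullback--Leibler risk over the first $n$ steps exceeds that of the predictor by $O(\log n)$ at most, uniformly over the set.
\end{theorem}

The resolvability bounds of Barron (1999) and Yang and Barron (1999) are also cumulative.
They control an integral of the risk over time, which may hide short periods of large risk.
Gao and Zhou (2016) and Hoffmann, Rousseau and Schmidt-Hieber (2015) construct priors with optimal rates, up to constants, on particular smoothness classes.
Xu and Liang (2010) obtain exact constants for Gaussian prediction over ellipsoids, with priors tuned to the sample size.

The present paper determines the price of a single prior for the risk $R_s$ itself, with no smoothness assumption and no loss in the leading constant.
Section 2 gives the main inequality and a matching lower bound.
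Section 3 derives exact asymptotic efficiency and minimaxity.
Section 4 discusses the scope of the results.

\section{Nonparametric Bayesian inference with a single prior}

\subsection{Invariant priors and pilot estimators}

For a density $f$, let $\E_f$ refer to the following process.
Points arrive at the jumps of a unit rate Poisson process $N_\tau$, and their locations are independent with density $f$.
The configuration at time $\tau$ is $\zz_\tau$, and the history is $\cF_\tau$.
For a finite measure $\Pi$ on densities, put $\E_\Pi=\int\E_f\,\Pi(\dd f)$, without normalization, and
\[
m_\Pi(\zz)=\int\prod_{y\in\zz}f(y)\,\Pi(\dd f),\qquad
\hf_\Pi(y)=\frac{m_\Pi(\zz_\tau+\delta_y)}{m_\Pi(\zz_\tau)},\qquad
r_\tau(p,\Pi)=\E_pD(p,\hf_\Pi).
\]
The chain rule gives
\begin{equation}\label{series}
r_\tau(p,\Pi)=e^{-\tau}\sum_{n\ge0}\frac{\tau^n}{n!}\{c(n+1)-c(n)\},\qquad
\int_0^\tau r_\sigma(p,\Pi)\,\dd\sigma=\E\,c(N_\tau).
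\end{equation}
Since $\hf_\mu$ is a conditional mean, every $\cF_\tau$-measurable estimate $\lambda'$ satisfies
\begin{equation}\label{pyth}
\E_\mu D(f,\lambda')=\E_\mu D(f,\hf_\mu)+\E_\mu D(\hf_\mu,\lambda').
\end{equation}

Under \eqref{prior}, the Bayes estimate from $N$ points is $s^{-1}(N+1)\hf_\Pi$.
From $\E\{\tau/(N_\tau+1)\}\le1$ we obtain
\begin{equation}\label{scale}
R_s(wp,\pi)=wR_{sw}(p,\pi),\qquad R_\tau(p,\pi)\le r_\tau(p,\Pi)+1/\tau .
\end{equation}
The first identity holds for every estimator that is equivariant under changes of the time unit.
We therefore state risk bounds at intensities $p$ of mass one, with $\tau=sw$ as the time.

A \emph{pilot} is a measurable map from configurations $\zz$ to functions $g(\zz)\ge0$ with $\int g(\zz)\le1$.
We assess it by the normalized squared error of Clevenson and Zidek (1975),
\[
\chi(g,p)=\int\frac{(g-p)^2}{p}\qquad(0/0=0),
\]
and define
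\[
V_\tau(p)=\frac1\tau+\sup_{\sigma\ge1}\ \min\Bigl(1,\frac\sigma\tau\Bigr)\,\E_p\,\chi(g(\zz_\sigma),p).
\]
This is the risk of the pilot, regularized so that $V_\tau$ is nonincreasing and $\tau V_\tau$ is nondecreasing.
The pilot $g=0$ is always available and gives $V_\tau=1+1/\tau$.

\subsection{A complete class theorem for all observation times}

An arbitrary estimator may use unrelated rules at uncountably many times, so its time must be rounded.
Put $[\tau]=\lfloor\tau^2\rfloor^{1/2}$. Then $0\le\tau-[\tau]\le1/\tau$.

\begin{theorem}\label{main}
Let $\cP_3\subset\cP_4\subset\cdots$ be sets of densities, each totally bounded in $L^1(\nu)$, with $p\le2^k$ for $p\in\cP_k$.
Let $\hl^{(1)},\hl^{(2)},\ldots$ be any estimators and let $g$ be any pilot.
There is a prior $\pi$ of the form \eqref{prior} with the following properties, where $C$ is an absolute constant.
\begin{enumerate}
\item For all $k\ge3$, $p\in\cP_k$, $l\le k$ and $\tau\ge2^k$,
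\begin{equation}\label{bound}
R_\tau(p,\pi)\le R_{[\tau]}(p,\hl^{(l)})+C\log\tau\,\sqrt{\frac{V_\tau(p)}{\tau}} .
\end{equation}
\item For $\lambda=wp$ with $p\in\cP_k$ and $sw\ge2^k$, and for every horizon $t>0$, the risk of the Bayesian predictive density is at most the integral of the right side of \eqref{bound} over $sw\le\tau\le(s+t)w$.
\item For every $s$ and $t$, the Bayes estimator and the Bayesian predictive density are admissible over the space of all intensities.
\end{enumerate}
\end{theorem}

Appendix A contains the proof.

The sets $\cP_k$ may be empty for small $k$.
By the choice of $\nu$, the theorem thus covers any countable union of totally bounded classes, each with an integrable envelope.
The densities need not be bounded below.
Taking $g=0$ shows that the remainder can always be made $O(\tau^{-1/2}\log\tau)$.

The prior of Theorem \ref{main} sits on slightly contaminated densities.
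It can be kept inside a bounded model if a uniform remainder is acceptable.

\begin{theorem}\label{inside}
Let $\cP$ be an $L^1$-compact set of densities with values in $[1/B,B]$.
For any estimator $\hl$ and any pilot, there is a prior \eqref{prior} with $\Pi(\cP)=1$ such that, for all $p\in\cP$ and $\tau\ge8$,
\[
R_\tau(p,\pi)\le R_{[\tau]}(p,\hl)+C_B(\log\tau)^5\sqrt{V^*_\tau/\tau},\qquad V^*_\tau=\sup_{p\in\cP}V_\tau(p).
\]
\end{theorem}

This is also proved in Appendix A.

\subsection{The excess risk of a mismatched prior}

Suppose that a measure $\mu$ suited to time $\tau$ forms a small part of $\Pi$.
By \eqref{pyth}, using $\Pi$ in place of $\mu$ costs $\E_\mu D(\hf_\mu,\hf_\Pi)$.
The small weight of $\mu$ bounds the integral of this cost over time, but we need its value at $\tau$.
The next two lemmas provide it.
Write $\nabla_yF=F(\zz_\tau+\delta_y)-F(\zz_\tau)$, and let $|\zz|$ be the number of points in $\zz$.

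\begin{lemma}\label{excess}
Let $\mu$ and $\Pi$ be finitely supported measures on densities.
Suppose that $m_\Pi>0$ and that $\ell=m_\mu/m_\Pi$ satisfies $\ell(\zz)\le K^{|\zz|+1}$ for some $K$.
Let $h\ge0$ be an $\cF_\tau$-measurable function on $U$ with $\int h\le1$ and $\E_\mu\chi(h,f)<\infty$. Then
\begin{equation}\label{key}
\E_\mu D(\hf_\mu,\hf_\Pi)\le\E_\mu\int(f-h)\,\nabla_y\log\ell+\E_\Pi\int(h-f)\,\nabla_y\ell .
\end{equation}
\end{lemma}

\begin{lemma}\label{mecke}
Let $h\ge0$ be $\cF_\sigma$-measurable with $\E_f\chi(h,f)<\infty$. For $\tau>\sigma$ put
\[
S_\tau=\sum_{y\in\zz_\tau-\zz_\sigma}\Bigl(\frac{h(y)}{f(y)}-1\Bigr)-(\tau-\sigma)\int(h-f).
\]
Under $\E_f$, this is a martingale with $\E_f[S_\tau^2\mid\cF_\sigma]=(\tau-\sigma)\chi(h,f)$.
If $\E_fF(\zz_\tau)^2$ and $\E_f\int f(\nabla_yF)^2$ are finite, then
\[
\E_f\Bigl[\int(h-f)\nabla_yF\Bigm|\cF_\sigma\Bigr]=\frac{\E_f[S_\tau F(\zz_\tau)\mid\cF_\sigma]}{\tau-\sigma}.
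\]
\end{lemma}

The proofs are in Appendix A.

If $h$ is the pilot at time $\sigma=\tau/2$, then $S_\tau/(\tau-\sigma)$ has size $(V_\tau/\tau)^{1/2}$.
This explains the remainder in \eqref{bound}.
The underlying idea is that a synthetic point drawn from $h$ carries no new information, and yet is hard to tell from a real point once it is mixed into the sample.
That idea, and the role of the $\chi^2$ error in it, come from the work on sample amplification of Axelrod et al.\ (2020, 2024).
Here it is combined with Komaki's view of estimation as infinitesimal prediction.

The lemmas bound risks averaged over a prior.
A fixed point argument then produces a prior for which the bounds hold at every density.
M\"uller and Norets (2016) and Duanmu, Roy and Smith (2020) pass from averaged to pointwise statements in a similar way for the coverage of credible sets.

\subsection{Lower bounds}

In the next theorem a prior is any $\sigma$-finite measure on intensities whose posteriors are almost surely proper.
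It need not have the form \eqref{prior} or be supported by $\cP$.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that the following hold for all large $T=2^k$.
\begin{enumerate}
\item For each integer $1\le n\le T/4$ there are a finite set $\cP$ of densities bounded by $T$, an estimator $\hl$, and a pilot with $n/T\le V_\tau(p)\le3n/T$ for $p\in\cP$ and $\tau\in[T,T+1]$, with the following property.
For every prior $\pi$, some $p\in\cP$ and $\tau=[\tau]\in[T,T+1]$ satisfy $R_\tau(p,\hl)<\infty$ and
\[
R_\tau(p,\pi)\ge R_\tau(p,\hl)+c\log\tau\,\sqrt{V_\tau(p)/\tau}.
\]
\item For each $a\in[T^{-1},T^{-1/2}]$ there are a finite set $\cP$ of densities bounded by $2$ and an estimator $\hl$ with the following property.
For every prior $\pi$, some $p\in\cP$ and $\tau=[\tau]\in[T,T+1]$ satisfy
\[
R_\tau(p,\hl)\le2a,\qquad R_\tau(p,\pi)\ge R_\tau(p,\hl)+ca .
\]
\end{enumerate}
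\end{theorem}

The constructions are given in Appendix A.

Part (1) shows that the remainder in \eqref{bound} has the right order, including the logarithm, for every magnitude of $V_\tau$ between $1/\tau$ and $1$.
Part (2) shows why a pilot is needed.
Risks much larger than $\tau^{-1/2}\log\tau$ can be matched with a factor $1+o(1)$ in every model covered by Theorem \ref{main}.
For risks below $\tau^{-1/2}$ this can fail when densities are allowed to vanish.

\section{Exact asymptotic efficiency and minimaxity}

For densities bounded above and below, any estimator supplies its own pilot.

\begin{lemma}\label{pilot}
For every estimator $\hl$ and every $B\ge1$ there is a pilot such that $V_\tau(p)\le13B^3\,\overline R_\tau(p)$ whenever $1/B\le p\le B$. Here
\[
\overline R_\tau(p)=\frac1\tau+\sup_{\sigma\ge1/2}\ \min\Bigl(1,\frac\sigma\tau\Bigr)\min\{1,R_\sigma(p,\hl)\}.
\]
\end{lemma}

If $R_\tau(p,\hl)\le\tau^{-\gamma+o(1)}$ with $0\le\gamma<1$, then $\overline R_\tau(p)\le\tau^{-\gamma+o(1)}$ as well.
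The remainder in \eqref{bound} is then at most $\tau^{-(1+\gamma)/2+o(1)}$, and $(1+\gamma)/2>\gamma$.
This gives the first corollary.

\begin{corollary}\label{efficiency}
Let the sets $\cP_k$ be as in Theorem \ref{main}, with all densities taking values in $[1/B,B]$.
For every estimator $\hl$ there is a prior \eqref{prior} such that
\[
\limsup_{\tau\to\infty}\frac{R_\tau(p,\pi)}{R_{[\tau]}(p,\hl)}\le1
\]
at every $p\in\bigcup_k\cP_k$ for which $R_\tau(p,\hl)=\tau^{-\gamma(p)+o(1)}$ with $0\le\gamma(p)<1$.
\end{corollary}

For a class $\cQ$, let $R^*_\tau(\cQ)=\inf_{\hl}\sup_{p\in\cQ}R_\tau(p,\hl)$ be the minimax risk.

\begin{corollary}\label{minimax}
Let $\cQ_1,\cQ_2,\ldots$ be totally bounded sets of densities with values in $[1/B,B]$.
Suppose that $R^*_\tau(\cQ_l)=\tau^{-\gamma_l+o(1)}$ with $0\le\gamma_l<1$.
There is one prior \eqref{prior}, with admissible Bayes procedures, such that
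\[
\lim_{\tau\to\infty}\frac{\sup_{p\in\cQ_l}R_\tau(p,\pi)}{R^*_\tau(\cQ_l)}=1\qquad\text{for every }l.
\]
\end{corollary}

Lemma \ref{pilot} and Corollary \ref{minimax} are proved in Appendix A.

Only the exponent of the minimax risk enters the assumption.
The exact constant is attained even if it is unknown.
For instance, the corollary applies simultaneously to all H\"older balls on $[0,1]^d$ with rational smoothness $\beta$ and sufficiently large integer radius, restricted to $[1/B,B]$ with $B>1$.
There $\gamma=2\beta/(2\beta+d)$; see Yang and Barron (1999).

\medskip
\noindent Example.
Let $U$ be compact and let $\kappa(y,u)$ be a positive continuous kernel.
The mixtures $\int\kappa(\cdot,u)\,\overline\mu(\dd u)$, with $\overline\mu$ a probability measure, form a compact class that is bounded above and below.
Suppose that its minimax risk is $\tau^{-\gamma+o(1)}$ with $\gamma<1$.
Apply Theorem \ref{inside} and Lemma \ref{pilot} to a nearly minimax estimator, as in the proof of Corollary \ref{minimax}.
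It follows that some prior on $\overline\mu$, used in place of the Dirichlet process in Komaki's prior, gives an asymptotically minimax Bayes estimator with the exact constant.
\qed

\section{Discussion and Conclusion}

Up to the remainder in \eqref{bound}, the invariant priors \eqref{prior} form a complete class for all observation times together.
In the setting of Section 3, an equivariant procedure gains nothing to first order by retuning itself as data accumulate.

The results have limits.
The prior comes from a fixed point theorem, and no algorithm for it is given.
The remainder is never smaller than $\tau^{-1}\log\tau$, so no exact constant is claimed for parametric models or for mixtures of very smooth kernels.
The lower bounds use models that depend on $T$ and estimators that change quickly with $\tau$.
A smaller remainder may therefore hold in a particular model.
Finding explicit priors with the property of Corollary \ref{minimax} is a natural next problem.

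\appendix
\section{Proofs of Theorems and Lemmas}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\begin{proof}[Proof of Lemma \ref{excess}]
On $\cF_\tau$, the density of $\E_\mu$ with respect to $\E_\Pi$ is $\ell(\zz_\tau)$.
Since $x(\log x)^2\le1$ on $(0,1]$, the second moment of $\log\ell$ under $\mu$, given $n$ points, is $O(n^2+1)$.
Together with the Cauchy--Schwarz inequality and the bound on $\ell$, this makes all integrals below converge absolutely.

Put $u(y)=\hf_\mu(y)/\hf_\Pi(y)=\ell(\zz_\tau+\delta_y)/\ell(\zz_\tau)$.
From $\log u\le u-1$,
\[
\E_\mu D(\hf_\mu,\hf_\Pi)=\E_\mu\int f\log u\le\E_\mu\int(f-h)\log u+\E_\mu\int h\,(u-1).
\]
If $\ell(\zz)=0$, then $\ell(\zz+\delta_y)=0$.
Hence a change of measure turns the last term into $\E_\Pi\int h\nabla_y\ell$. Finally,
\[
\E_\Pi\int f\,\nabla_y\ell=\E_\Pi\int\hf_\Pi\nabla_y\ell
=\E_\Pi\Bigl[\frac{\int m_\mu(\zz_\tau+\delta_y)\,\nu(\dd y)}{m_\Pi(\zz_\tau)}-\ell(\zz_\tau)\Bigr]=0 .
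\]
Subtracting this gives \eqref{key}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mecke}]
Given $\cF_\sigma$, the process $\zz_\tau-\zz_\sigma$ is Poisson with intensity $(\tau-\sigma)f$, and $S_\tau$ is the compensated sum of $\phi=h/f-1$.
This gives the martingale property and the variance.
Finiteness of $\chi$ forces $h=0$ where $f=0$, so $\phi f=h-f$.
Mecke's formula (Last and Penrose, 2017, Theorem 4.1) gives
\[
\E_f\Bigl[F(\zz_\tau)\sum_{y\in\zz_\tau-\zz_\sigma}\phi(y)\Bigm|\cF_\sigma\Bigr]
=(\tau-\sigma)\,\E_f\Bigl[\int(h-f)F(\zz_\tau+\delta_y)\Bigm|\cF_\sigma\Bigr].
\]
Subtracting the compensator completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: candidate priors.}
Replace each $\cP_k$ by its closure, which is compact.
Let $J_k$ be the set of triples $j=(l,i,e)$ of integers with $1\le l\le k$, $4^k\le i<4^{k+1}$ and $e\in\{0,1\}$.
Then $|J_k|\le6\cdot8^k$. Put
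\[
\tau_j=\sqrt{i+e},\qquad R_j(p)=R_{\sqrt i}(p,\hl^{(l)}),\qquad \Theta_k=\cP_k\times J_k,\qquad\Theta=\bigcup_{k\ge3}\Theta_k .
\]
Choose sets $G_i\subset U$ with $\nu(G_i)=2^{-10i}$ and define the densities
\[
f_{p,k}=(1-2^{-k})\,p+\sum_{i\ge k}2^{-i-1}\frac{1_{G_i}}{\nu(G_i)} .
\]
The contamination removes $f_{p,k}$ from the posterior soon after time $2^k$.
Let $f_*$ be this density for $p\equiv1$ and $k=1$, so that $f_*\ge1/2$.
For a measure $\mu$ on $\Theta$ of mass at most one, put
\begin{equation}\label{candidate}
\Pi_\mu=\delta_{f_*}+\sum_{k\ge3}2^{-5k}\int_{\Theta_k}\delta_{f_{p,k}}\,\dd\mu(p,j).
\end{equation}
Its mass lies in $[1,2]$, and normalizing it does not change the posterior.
We seek $\mu$ such that
\begin{equation}\label{goal}
r_{\tau_j}(p,\Pi_\mu)\le R_j(p)+C_0k\sqrt{V_T(p)/T}\qquad\text{for }(p,j)\in\Theta_k,\quad T=2^k .
\end{equation}

Since $m_{\Pi_\mu}(\zz)\ge2^{-|\zz|}$, we have $c(n)\le(n+1)\log(2T)$ for $p\in\cP_k$. By \eqref{series},
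\begin{equation}\label{crude}
r_\tau(p,\Pi_\mu)\le CkT\qquad(p\in\cP_k,\ \tau\le2T).
\end{equation}
For large $C_0$, inequality \eqref{goal} is therefore automatic outside the set $\Theta^0$ on which $R_j(p)<\infty$ and $V_T(p)\le T^3$.
Appendix B shows that the following statement implies the existence of the required $\mu$.
\begin{equation}\label{cover}
\begin{gathered}
\text{Every finitely supported probability measure $\mu$ on $\Theta^0$}\\
\text{satisfies \eqref{goal} at some point of its support.}
\end{gathered}
\end{equation}
Steps 2 to 5 prove \eqref{cover}. Fix such a $\mu$ and write $\Pi=\Pi_\mu$.

\medskip
\emph{Step 2: one block of times.}
Fix $k\ge3$, and put $T=2^k$ and $\sigma=T/2$.
For $j\in J_k$ let $\mu_j(\dd p)=T^{-5}\mu(\dd p\times\{j\})$, and omit those $j$ with $\mu_j=0$.
The measures $\mu_j$ sit on the uncontaminated densities.

Let $W=\bigcup_{i\ge k/2}G_i$, let $A$ be the event that $\zz_\sigma$ has no point in $W$, and put $h=g(\zz_\sigma)1_A$.
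For $p\in\cP_k$,
\begin{equation}\label{alive}
\E_p1_{A^c}\le\sigma T\nu(W)\le T^{-3},\qquad \E_p\chi(h,p)\le CV_T(p).
\end{equation}
Define
\[
\ell_j=m_{\mu_j}/m_\Pi,\qquad\rho_j(\zz)=(1-1/T)^{|\zz|}\ell_j(\zz),\qquad H=(1-1/T)^{-N_{2T}} .
\]
From $f_{p,k}\ge(1-1/T)p$ we get $\sum_j\rho_j\le1$.
Thus $\ell_j(\zz_\tau)\le H$ and $\ell_j(\zz_\tau+\delta_y)\le2H$ for $\tau\le2T$.
The law of $H$ does not depend on $f$, and $\E H^8\le C$.

The estimate that defines $R_j$ is $\cF_{\tau_j}$-measurable.
Applying \eqref{pyth} to it and to $\hf_\Pi$, and then using Lemma \ref{excess} at time $\tau_j$, we obtain
\begin{equation}\label{split}
\int\{r_{\tau_j}(p,\Pi)-R_j(p)\}\,\dd\mu_j\le I_j+I'_j,
\end{equation}
where
\[
I_j=\E_{\mu_j}\int(p-h)\nabla_y\log\ell_j,\qquad I'_j=\E_\Pi\int(h-f)\nabla_y\ell_j .
\]

\medskip
\emph{Step 3: the terms $I_j$.}
Lemma \ref{mecke} and \eqref{alive} give
\[
I_j\le\frac2T\,\E_{\mu_j}|S_{\tau_j}\log\ell_j|,\qquad \E_pS_{\tau_j}^2\le CTV_T(p).
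\]
Put $\xi_j=\log^+(T^{-20}/\ell_j)$. Then $|\log\ell_j|\le\log H+20\log T+\xi_j$, and
\[
\E_{\mu_j}\xi_j^2=\E_\Pi[\ell_j\xi_j^2]\le2T^{-20}.
\]
Apply the Cauchy--Schwarz inequality under $\E_p$ to the first two summands, and under $\E_{\mu_j}$ to $\xi_j$.
As $\int V_T\,\dd\mu_j\le1$ and $|J_k|\le6T^3$,
\begin{equation}\label{first}
\sum_jI_j\le Ck\sum_j\int\sqrt{V_T(p)/T}\,\dd\mu_j+CT^{-7}.
\end{equation}

\medskip
\emph{Step 4: the terms $I_j'$.}
We begin with the tail of $Z=\sum_j\ell_j(\zz_{\tau_j})$.
Under $\E_\Pi$ each $\ell_j(\zz_\tau)$ is an $\cF_\tau$-martingale, so each $\rho_j(\zz_\tau)$ is a supermartingale.
Order $J_k$ by time, breaking ties arbitrarily. For every $j$,
\[
\E_\Pi\Bigl[\sum_{j'\ge j}\rho_{j'}(\zz_{\tau_{j'}})\Bigm|\cF_{\tau_j}\Bigr]\le\sum_{j'\ge j}\rho_{j'}(\zz_{\tau_j})\le1 .
\]
Let $Y=\sum_j\rho_j(\zz_{\tau_j})$.
As in Khas'minskii's lemma, bound $Y^q$ by $q!$ times the sum of products over $j_1\le\cdots\le j_q$, and condition successively.
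This gives $\E_\Pi Y^q\le2\,q!$, and so $\E_\Pi e^{Y/2}\le4$.

Since $Z\le HY$, we have $\E_\Pi Z^4\le C$.
Also $H\le C$ unless $N_{2T}>4T$, which has probability at most $e^{-T/2}$.
For a large absolute constant $C_1$, it follows that $\E_\Pi1_{\{Z>C_1k\}}\le CT^{-28}$. Hence
\begin{equation}\label{tail}
\E_\Pi\bigl[Z^21_{\{Z>C_1k\}}\bigr]\le CT^{-14}.
\end{equation}

We divide $\sum_jI'_j$ into three parts.

(a) On $A^c$ we have $h=0$, so $\int(h-f)\nabla_y\ell_j\le\ell_j(\zz_{\tau_j})$.
By \eqref{alive}, this part is at most $\sum_j\E_{\mu_j}1_{A^c}\le T^{-8}$.

(b) Consider the event $A$ and the atoms $f=f_{p,k'}$ of \eqref{candidate} with $k'<k/2$.
These include $f_*$.
For them $\int_Wf\ge T^{-1/2}/2$, so $\E_f1_A\le e^{-\sqrt T/4}$.
Moreover $\int(h-f)\nabla_y\ell_j\le3H$.
This part is at most $CT^3e^{-\sqrt T/8}\le CT^{-7}$.

(c) Consider the event $A$ and the atoms $f=f_{p,k'}$ with $k'\ge k/2$.
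Let $\Pi'$ be the part of $\Pi$ formed by them, and write $T'=2^{k'}$.
Decompose $f=(1-1/T')p+\eta$. Since $f\ge p/2$ and $f\ge\eta$,
\[
\chi(g,f)\le3\int\frac{(g-p)^2+(p/T')^2+\eta^2}{f}\le6\chi(g,p)+\frac6{T'} .
\]
Under $f$, the configuration $\zz_\sigma$ is the union of independent Poisson processes with intensities $\sigma(1-1/T')p$ and $\sigma\eta$.
The second lives in $W$ and has mean size $\sigma/T'$, and it is empty on $A$.
Since $\sigma(1-1/T')\ge T/4$, the definition of $V_{T'}$ yields
\begin{equation}\label{bf}
b_f:=\E_f[1_A\chi(h,f)]\le Ce^{-T/(2T')}\max(1,T'/T)\,V_{T'}(p).
\end{equation}
In particular $b_f\le CT'^4$ by the definition of $\Theta^0$, so $\int b_f\,\dd\Pi'\le C$.

Put $S^*=1_A\sup_{\sigma<\tau\le2T}|S_\tau|$. Doob's inequality gives $\E_f(S^*)^2\le6Tb_f$.
By Lemma \ref{mecke}, part (c) is at most $(2/T)\E_{\Pi'}[S^*Z]$.
Split this expectation according to whether $Z\le C_1k$, and use \eqref{tail} with the Cauchy--Schwarz inequality.
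Adding the three parts, we get
\begin{equation}\label{second}
\sum_jI'_j\le Ck\int\sqrt{b_f/T}\;\Pi'(\dd f)+CT^{-7}.
\end{equation}

\medskip
\emph{Step 5: summation over blocks.}
Insert \eqref{first}, \eqref{bf} and \eqref{second} into \eqref{split}, and multiply by $T^6$.
With $\psi(x)=(x^5+x^{11/2})e^{-x/4}$, the result is
\[
\int_{\Theta_k}2^k\{r_{\tau_j}(p,\Pi)-R_j(p)\}\,\dd\mu
\le Ck\sum_{k'\ge3}\psi(2^{k-k'})\int_{\Theta_{k'}}\sqrt{2^{k'}V_{2^{k'}}(p)}\,\dd\mu+C2^{-k}.
\]
We have $\sum_kk\,\psi(2^{k-k'})\le Ck'$. Also $\tau V_\tau\ge1$, and $\mu$ has mass one.
Summing over $k$ therefore gives, for an absolute constant $C_0$,
\[
\sum_k\int_{\Theta_k}2^k\Bigl\{r_{\tau_j}(p,\Pi)-R_j(p)-C_0k\sqrt{V_{2^k}(p)/2^k}\Bigr\}\,\dd\mu\le0 .
\]
The integrand is nonpositive at some point of the support, which proves \eqref{cover}.

\medskip
\emph{Step 6: intermediate times.}
Now let $\Pi$ be the normalization of a measure $\Pi_\mu$ that satisfies \eqref{goal} throughout $\Theta$.
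As the sets $\cP_k$ increase, we may assume $T\le\tau<2T$ with $T=2^k$.
Put $i=\lfloor\tau^2\rfloor$.

By \eqref{series}, $e^\tau r_\tau$ is convex in $\tau$.
The interval $[\sqrt i,\sqrt{i+1}]$ has length at most $1/T$, so the chord of $e^\tau$ over it is at most $(1+CT^{-2})e^\tau$.
With \eqref{crude}, this gives
\[
r_\tau\le(1+CT^{-2})\max(r_{\sqrt i},r_{\sqrt{i+1}})\le\max(r_{\sqrt i},r_{\sqrt{i+1}})+Ck/T .
\]
Apply \eqref{goal} with $j=(l,i,0)$ and $j=(l,i,1)$.
Part (1) follows from \eqref{scale}, $V_T\le2V_\tau$ and $V_\tau\ge1/\tau$.
Part (2) follows from \eqref{scale} and Theorem \ref{komaki}(1), since $c(n)=O(n)$.

\medskip
\emph{Step 7: admissibility.}
We use Blyth's method as in Komaki (2020).
By convexity $\int f_{p,k}\log f_{p,k}\le Ck$, so $\int D(f,1)\,\Pi(\dd f)<\infty$.
Let
\[
\pi_n=\{(1-\log^+w/\log n)_+\}^2\,\dd w\,\Pi(\dd f).
\]
The procedures based on $\pi$ then have finite Bayes risk under $\pi_n$.
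They have the same shape factor as those based on $\pi_n$, so the difference of Bayes risks involves only $w$.
The proof of Theorem 5 of Komaki (2020), in the case $|\alpha|-\gamma=1$, shows that this one-dimensional difference is $O(1/\log n)$ for estimation and for prediction.

Suppose that a procedure dominated the one based on $\pi$.
Their average would have no larger risk anywhere.
By strict convexity and $f_*>0$, it would have strictly smaller risk at every $wf_*$.
Since $f_*$ is an atom of $\Pi$, the difference of Bayes risks would stay above a positive constant.
This contradiction proves part (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{inside}]
We may assume $V^*_\tau<\infty$.
Modify the preceding proof by taking $\cP_k=\cP$, $f_{p,k}=p$, $W=\emptyset$, and any $f_*\in\cP$.
Replace the weights $2^{-5k}$ by $k^{-2}$ in \eqref{candidate} and in $\mu_j$.
Let $\Theta^0$ be the set on which $R_j(p)<\infty$.

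Now $\sum_j\ell_j\le1$, so we can take $\rho_j=\ell_j$ and $H=1$.
The event $A$ is certain, and every atom is handled as in part (c) of Step 4, with $b_f\le2V^*_T$.
Steps 2 to 4 give
\[
\sum_{j\in J_k}\int\{r_{\tau_j}(p,\Pi)-R_j(p)\}\,\dd\mu_j\le Ck\sqrt{V^*_T/T}.
\]
Since $\sum_{k\ge3}k^{-2}<1$, some $k$ has $\mu(\Theta_k)\ge k^{-2}$.
For that $k$ the measures $\mu_j$ have total mass at least $k^{-4}$.
Thus \eqref{cover} holds with remainder $Ck^5\sqrt{V_T^*/T}$.
Appendix B and Step 6 apply, because $m_\Pi(\zz)\ge B^{-|\zz|}$ and $r_\tau\le2\log B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Both parts use the same scheme.
The model is a union of $K\le T$ finite classes with uniform distributions $\mu_0,\ldots,\mu_{K-1}$.
At time $\tau_j=\sqrt{T^2+j}\le T+1/2$, the estimator $\hl$ is $\hf_{\mu_j}$.
Given $\pi$, let $\lambda_j(\zz)$ be its Bayes estimate at time $\tau_j$.
By \eqref{pyth}, some $j$ and some $p$ in the $j$th class have excess risk at least
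\[
\delta=\max_j\E_{\mu_j}D(\hf_{\mu_j},\lambda_j).
\]

For a fixed $\zz$, the posterior at time $\tau_j$ is the posterior at time $T$ reweighted by $e^{-(\tau_j-T)w}$.
Jensen's inequality, applied to the normalizing constant, gives
\begin{equation}\label{harnack}
\lambda_j\le\lambda_0\exp\Bigl(\frac12\int\lambda_0\Bigr).
\end{equation}
We shall find a set $\mathcal E$ of configurations on which all $m_{\mu_j}$ agree and each class has exactly one member $p_j=p_j(\zz)$ of positive likelihood.
Let $Q$ be the common probability of $\mathcal E$ at time $T$.
The law of $\zz_{\tau_j}$ is at least $e^{-1/2}$ times that of $\zz_T$. Therefore
\begin{equation}\label{scheme}
2\delta\ge e^{-1/2}Q\inf_{\zz\in\mathcal E}\Delta(\zz),\qquad
\Delta=D(p_0,\lambda_0)+\frac1K\sum_jD(p_j,\lambda_j).
\end{equation}
We also use two elementary facts: $D(p,\lambda)\ge\varphi(\int_\Gamma p,\int_\Gamma\lambda)$ for every set $\Gamma$, and $y\le2x+2\varphi(x,y)$.

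\medskip
(1) Let $K=T$, and identify $\{0,\ldots,T-1\}$ with the field $\mathbb F$ of order $T$.
Put $a=-\log(1-n/T)$, so that $n/T\le a\le2n/T$.
Divide a set $U_1$ with $\nu(U_1)=a$ into $T^2$ cells of equal measure, indexed by $(\xi,b)\in\mathbb F^2$.
To a polynomial $P$ over $\mathbb F$ assign the density that equals $1$ off $U_1$, equals $T$ on the cells $(\xi,P(\xi))$, and vanishes elsewhere.
The $j$th class consists of the polynomials of degree at most $n$ whose coefficient of $\xi^n$ is $j$.
The pilot $1_{U\setminus U_1}$ has $V_\tau=a+1/\tau$.

Let $\mathcal E$ be the set of configurations that occupy exactly $n$ columns $\xi$, with one occupied cell in each.
Interpolation gives exactly one compatible polynomial $P_j$ in each class, and $m_{\mu_j}$ does not depend on $j$ on $\mathcal E$.
The number of occupied columns at time $T$ is binomial with parameters $T$ and $n/T$.
Hence $Q\ge cn^{-1/2}$.

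Fix $\zz\in\mathcal E$ with occupied columns $\xi_1,\ldots,\xi_n$.
Let $\Gamma_j$ be the union of the cells $(\xi,P_j(\xi))$ over the unoccupied columns.
These sets are disjoint, because $P_j-P_{j'}=(j-j')\prod_i(\xi-\xi_i)$.
Moreover $\int_{\Gamma_j}p_j=a':=a(1-n/T)\ge3a/4$.

Suppose that $\Delta\le\frac14a\log T$. Then
\[
\int\lambda_0\le2+\tfrac12\log T,\qquad\int_{U_1}\lambda_0\le a(2+\log T).
\]
By \eqref{harnack}, for large $T$,
\[
\frac1T\sum_j\int_{\Gamma_j}\lambda_j\le eT^{-3/4}a(2+\log T)\le a'T^{-1/2}.
\]
The function $\varphi(a',\cdot)$ is convex and decreases on $(0,a']$.
So $\Delta\ge a'(\frac12\log T-1)>\frac14a\log T$, a contradiction.
Now \eqref{scheme} gives $\delta\ge c\sqrt n\,T^{-1}\log T$, which proves part (1).

\medskip
(2) Let $K=2$ and $M=\lceil(1-a)^{-T}\rceil$.
Choose sets $O_1,\ldots,O_{2M}$ that are independent under $\nu$, each of measure $a$.
Divide the $2M$ densities $1_{U\setminus O_i}/(1-a)$ into two classes of size $M$.
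By symmetry, the risk of $\hf_{\mu_j}$ is constant on the $j$th class.
Comparison with the constant estimate $1$ bounds it by $-\log(1-a)\le2a$.

Let $\mathcal E$ be the set of configurations that miss exactly one $O_i$ in each class.
Given $N_T=n$, its probability is $M\beta(1-\beta)^{2M-2}$ with $\beta=(1-a)^n$.
For $|n-T|\le\sqrt T$, we have $c\le M\beta\le C$ and $\beta\le e^{-1/2}$.
Hence $Q\ge c$.

For $\zz\in\mathcal E$ put $\Gamma=\{p_0=0\}$, so that $\int_\Gamma p_1=a$.
If $D(p_0,\lambda_0)\le e^{-4}a$, then $\int_\Gamma\lambda_0\le e^{-4}a$ and $\int\lambda_0\le4$.
In that case \eqref{harnack} gives $\int_\Gamma\lambda_1\le e^{-2}a$, and so $D(p_1,\lambda_1)\ge a$.
Thus $\Delta\ge e^{-4}a$ on $\mathcal E$, and \eqref{scheme} gives $\delta\ge ca$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pilot}]
Given $n$ points, draw a Poisson variable $M$ with mean $(n+1)/2$, conditioned on $M\le n$.
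The conditioning event has probability at least $1/2$ by Markov's inequality.
Apply $\hl_{(n+1)/2}$ to $M$ randomly chosen points, truncate the result at $B$, and average over the randomization.
If the average $g$ has mass $b>1$, divide it by $b$.

Averaging does not increase $\chi$, by convexity.
Neither does the division, because $\int g^2/p\ge b^2$ implies $\chi(g,p)-\chi(g/b,p)\ge(b-1)^2$.

For $x\in[1/B,B]$ and $y\ge0$,
\[
(\min(y,B)-x)^2/x\le\min\{B^3,\,2B^2\varphi(x,y)\}.
\]
Given $n$ points, the risk of the pilot is therefore at most
\[
4B^3\min\{1,R_{(n+1)/2}(p,\hl)\}\le4B^3\,\overline R_\tau(p)\Bigl(1+\frac{2\tau}{n+1}\Bigr).
\]
The result follows from $\E\{1/(N_\sigma+1)\}\le1/\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{minimax}]
Choose $\hl^{(l)}$ with maximal risk at most $R_\tau^*(\cQ_l)+1/\tau$ on $\cQ_l$.
Normalizing an estimate to mass one does not increase its loss at a density, so we may assume that these estimates are densities.

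For the pilot we use a progressive mixture (Yang and Barron, 1999; Catoni, 2004).
Give the observed points independent uniform arrival times in $[0,\tau]$.
Compute each $\hl^{(l)}_{\tau/2}$ from the first half of the period and give it prior weight $2^{-l}$.
Average the resulting posterior mean over the second half of the period and over the artificial times.
By \eqref{series} and convexity, the risk on $\cQ_l$ is at most $R^*_{\tau/2}(\cQ_l)+2(l+1)/\tau$.
Lemma \ref{pilot} then gives one pilot with $\sup_{\cQ_l}V_\tau\le\tau^{-\gamma_l+o(1)}$ for every $l$.

Apply Theorem \ref{main} with $\cP_k=\cQ_1\cup\cdots\cup\cQ_k$ if $2^k\ge B$, and $\cP_k=\emptyset$ otherwise.
The remainder on $\cQ_l$ is $o(R^*_\tau(\cQ_l))$.
Finally, the law of $\zz_{[\tau]}$ is at most $e^{1/\tau}$ times that of $\zz_\tau$, so $R^*_{[\tau]}\le e^{1/\tau}R^*_\tau$.
\end{proof}

\section{Sufficiency of \eqref{cover} for the existence of the prior}

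Let $\mathcal M$ be the set of Borel measures on $\Theta$ of mass at most one.
Give it the product of the weak topologies of the restrictions to the compact spaces $\Theta_k$.
Then $\mathcal M$ is compact and metrizable.
For $\theta=(p,j)\in\Theta^0$, let $F_\theta$ be the set of $\mu\in\mathcal M$ that satisfy \eqref{goal} at $\theta$.

We first show that $F_\theta$ is closed.
For fixed $n$ and $k$, the map $p\mapsto f_{p,k}^{\otimes n}$ is continuous from $\cP_k$ to $L^1(\nu^n)$.
The weights in \eqref{candidate} are summable.
Hence, if $\mu_i\to\mu$, then $m_{\Pi_{\mu_i}}\to m_{\Pi_\mu}$ in $L^1(\nu^n)$ for every $n$.
Along a subsequence the convergence holds almost everywhere for every $n$.
The limit is positive because of the atom $f_*$, so the posterior means also converge almost everywhere.
Since $\varphi\ge0$, Fatou's lemma shows that $r_{\tau_j}(p,\Pi_\mu)$ is lower semicontinuous in $\mu$.

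The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) concerns closed subsets of a simplex indexed by its vertices.
It states that they have a common point if each face is covered by the sets indexed by the vertices of that face.
For a finite set $\Theta'\subset\Theta^0$, statement \eqref{cover} gives exactly this condition on the simplex of probability measures on $\Theta'$.
Thus every finite subfamily of $(F_\theta)$ has a common point.
By compactness of $\mathcal M$, some $\mu$ belongs to every $F_\theta$.
This $\mu$ satisfies \eqref{goal} on $\Theta^0$, and hence on $\Theta$.

\end{document}
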